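# Convexity-Constrained Variational Problems in Nearly Linear Time via $\dot{\mathbb H}^1$-Descent Bandit-Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimization over convex functions arises in optimal transport, where Kantorovich potentials are projected onto smooth and strongly convex functions, and in economics, where it describes optimal pricing. When the dimension is $d>1$, convexity is a nonlocal constraint on grid values, and already on a planar $m$-point grid it takes order $m^2$ inequalities to describe. This paper introduces a randomized primal-dual method, the *$\dot{\mathbb H}^1$-Descent Bandit-Ascent* (HDBA) algorithm, whose **total** running time is $m\,\mathrm{polylog}(m)$. In every fixed dimension $d\ge2$, it approximates the minimizer of a uniformly convex energy over the smooth and strongly convex transport potentials of the cube. The $\dot{\mathbb H}^1$ error is $m^{-1/d}\,\mathrm{polylog}(m)$, which is the resolution of the grid and is optimal up to logarithms. Thus the Sobolev projection onto these potentials costs no more than a Poisson solve, up to logarithms. The method also handles convexity without an upper bound on the Hessian. In particular, it computes an $\varepsilon$-optimal product menu for the planar Rochet–Choné problem in time $\varepsilon^{-1}\mathrm{polylog}(1/\varepsilon)$, with no regularity assumption on the solution.

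## 1. Introduction

Many problems ask for the minimizer of an integral functional among convex functions. Examples include the monopolist's problem of Rochet & Choné (1998), the $H^1$ projection onto convex functions (Carlier et al., 2001), and the estimation of regular Brenier potentials (Paty et al., 2020). Our starting point is the Wasserstein-Descent $\dot{\mathbb H}^1$-Ascent (WDHA) algorithm of Kim et al. (2025a) for optimal transport barycenters. Its convergence proof requires an $\dot{\mathbb H}^1$ projection onto the set $\mathbb F_{\alpha,\beta}$ of $\alpha$-strongly convex and $\beta$-smooth functions. Every other step costs $O(m\log m)$ on an $m$-point grid (Jacobs & Léger, 2020), but the cost quoted for the projection is $O(m^2)$. The implementation therefore uses a double convex conjugate, which the proof does not cover. Kim et al. (2025b) point out this gap and avoid it by removing the constraint, obtaining a subgradient rate.

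The difficulty is an old one. Convex piecewise linear functions on regular meshes are not dense among convex functions (Choné & Le Meur, 2001). The exact discrete descriptions of Carlier et al. (2001) and Ekeland & Moreno-Bromberg (2010) have quadratically many constraints in the plane. Smaller relaxations were proposed by Aguilera & Morin (2008), Oberman (2013) and Mérigot & Oudet (2014). Closest to our aim, Mirebeau (2016) showed that in the plane a given convex function is certified by $O(m\log^2m)$ adaptively chosen inequalities, on average over grid orientations. That result does not bound the work needed to find the inequalities or to solve the resulting programs. For two-sided Hessian bounds, the method of Simonetto (2021) takes $O(m^2)$ time per iteration. The recent sparsification of convex regression by Senapati & Blanchet (2026) keeps polynomially many constraints per point. To our knowledge, no method with nearly linear total running time was known in any dimension $d\ge2$.

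In this paper, we never list the constraints. A primal player runs stochastic gradient descent in wavelet coordinates, at polylogarithmic cost per step. A dual player must supply violated convexity inequalities, which may be supported on long segments of unknown position and direction. The main new ingredient is a *probe* that is told only a position and finds the relevant directions itself. Whenever convexity fails along a segment, one of $O(\log m)$ probes attached to that segment is likely to find a violation of comparable size. These probes depend on the segment but not on the function. A bandit algorithm over roughly $m$ positions can therefore compete with all segments at once.

**Contributions.** The following results hold in every fixed dimension $d\ge2$, unless stated otherwise.

- After $m$ iterations of polylogarithmic cost, the squared $\dot{\mathbb H}^1$ error, the energy error and the constraint violation of HDBA are $m^{-2/d}\mathrm{polylog}(m)$ (Theorem 3.6). Errors are measured against the exact continuous minimizer. The rate is optimal up to logarithms (Proposition 3.9).
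- Without strong convexity of the objective, and in particular for linear objectives, accuracy $\varepsilon$ under two-sided Hessian bounds takes time $\varepsilon^{-\max\{2,d/2\}}\mathrm{polylog}(1/\varepsilon)$ (Theorem 3.7).
- The projection onto smooth and strongly convex transport potentials, and the planar monopolist's problem, are solved to grid accuracy in nearly linear time (Section 4).

The results have three limitations. The domain is a cube or a torus, and on the cube we impose the boundary condition of optimal transport (Section 2.1), which is not part of the definition of $\mathbb F_{\alpha,\beta}$ in Kim et al. (2025a). When $\beta=\infty$, boundary terms in the energy are treated only for $d=2$. The powers of the logarithm grow with $d$, and we make no claim about practical speed.

**Notations.** We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $d,\alpha,\beta$ and the constant $\Lambda$ below. The Euclidean norm is $|\cdot|$, and $\|u\|_{\dot{\mathbb H}^1}^2=\int|\nabla u|^2$. For a signed measure $\xi$, we write $\langle\xi,f\rangle=\int f\,d\xi$ and denote its total variation by $\|\xi\|_{TV}$. Throughout, $m$ is a sufficiently large integer,
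$$\varepsilon=m^{-2/d},\qquad L=\log m .$$
Running times refer to the real RAM with rounding and uniform random numbers.

## 2. Preliminary

### 2.1 Transport Potentials of the Cube

Let $\Omega=[0,1]^d$ and $\mathbb T=\mathbb R^d/(2\mathbb Z)^d$. Fix $0\le\alpha<1<\beta\le\infty$, and put $a=1-\alpha$ and $b=\beta-1$. For a function $u$ on $\mathbb T$, define on $\mathbb R^d$
$$F_u^+(x)=\tfrac a2|x|^2+u(x),\qquad F_u^-(x)=\tfrac b2|x|^2-u(x).$$
Let $\mathbb K$ be the set of continuous mean-zero $u$ for which both functions are convex. When $\beta=\infty$, the sign $-$ is dropped here and everywhere below. Periodicity gives $|\partial_iu|\le2a$ on $\mathbb K$, so $\mathbb K$ is compact in the uniform norm.

Given $\varphi$ on $\Omega$, extend $u=\varphi-|x|^2/2$ to $\mathbb T$ by reflection in the faces. Let $\mathbb F^\Omega_{\alpha,\beta}\subset\mathbb F_{\alpha,\beta}$ be the set of $\varphi$ for which $u\in\mathbb K$. Two observations explain this class.

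First, for $\alpha>0$ and $\beta<\infty$, it contains every $\varphi\in\mathbb F_{\alpha,\beta}$ with $\nabla\varphi(\Omega)=\Omega$. In particular, it contains every Kantorovich potential in $\mathbb F_{\alpha,\beta}$ between positive densities on $\Omega$. Indeed, let $x_1=0$ and $y=\nabla\varphi(x)$, and choose $x'$ with $\nabla\varphi(x')=y-y_1e_1$. Then $\alpha|x'-x|^2\le-y_1x_1'\le0$, so $y_1=0$. Thus $u$ has zero normal derivative on each face, and reflection preserves its Hessian bounds.

Second, up to additive constants, $\mathbb F^\Omega_{0,\infty}$ consists of all continuous convex $\varphi$ with $\nabla\varphi\in\Omega$ almost everywhere. Near the face $x_1=0$ the extension is $\varphi(|x_1|,x_2,\dots,x_d)$, which is convex exactly when $\partial_1\varphi\ge0$. The other faces and their intersections are handled in the same way.

### 2.2 Energies and First Variations

We minimize over $\mathbb K$ the energy
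$$\mathcal E(u)=\int_{\mathbb T}W(x,\nabla u)\,dx-\langle\sigma,u\rangle,$$
where $\sigma$ is a signed measure with $\sigma(\mathbb T)=0$. Let $\Gamma$ be the set of points with an integer coordinate, and let $dS$ be surface measure on $\Gamma$.

**Assumption 2.1.** On each unit cube cut out by $\Gamma$, the integrand $W(x,p)$ is $C^2$ up to the boundary, and for some $\Lambda\ge1$,
$$\Lambda^{-1}I\preceq W_{pp}\preceq\Lambda I,\qquad |W_p|+|W_{px}|\le\Lambda(1+|p|).$$
These derivatives can be evaluated. We can also draw independent pairs $(Y,\omega)\in\mathbb T\times[-\Lambda,\Lambda]$ with $\mathbb E[\omega\delta_Y]=\sigma$. Finally, one of the following holds:

- **(A)** $\beta<\infty$;
- **(B)** $\beta=\infty$, $W_p$ is continuous across $\Gamma$, and $\sigma\ge-\Lambda\,dx$;
- **(C)** $\beta=\infty$, $d=2$, and $\sigma\ge-\Lambda(dx+dS)$.

Set $\varrho\equiv1$ in cases (A) and (B), and $\varrho(x)=\operatorname{dist}(x,\Gamma)$ in case (C).

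There is a unique minimizer $u^\star\in\mathbb K$. An energy on $\Omega$ is transferred to $\mathbb T$ by summing over the $2^d$ reflections. By uniqueness, $u^\star$ is then symmetric, and it solves the problem over $\mathbb F^\Omega_{\alpha,\beta}$.

The first variation of $\mathcal E$ at $u$ is $\sigma_u=-\operatorname{div}W_p(x,\nabla u)-\sigma$. For $u\in\mathbb K$, the matrix measure $D^2u+aI$ is positive semidefinite with total trace $2^dad$. Hence $W_p(x,\nabla u)$ has uniformly bounded variation, and
$$\|\sigma_u\|_{TV}\lesssim1\qquad(u\in\mathbb K).\tag{1}$$
For $u\in\mathbb K\cup C^2(\mathbb T)$ and Lipschitz $u'$, Assumption 2.1 gives
$$\tfrac1{2\Lambda}\|u'-u\|_{\dot{\mathbb H}^1}^2\le\mathcal E(u')-\mathcal E(u)-\langle\sigma_u,u'-u\rangle\le\tfrac\Lambda2\|u'-u\|_{\dot{\mathbb H}^1}^2.\tag{2}$$
Optimality means $\langle\sigma_{u^\star},u'-u^\star\rangle\ge0$ for all $u'\in\mathbb K$. So there is $C_\star\lesssim1$ such that every Lipschitz $u$ satisfies
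$$\mathcal E(u)-\mathcal E(u^\star)\ge\tfrac1{2\Lambda}\|u-u^\star\|_{\dot{\mathbb H}^1}^2-C_\star\operatorname{dist}_\infty(u,\mathbb K),\tag{3}$$
where $\operatorname{dist}_\infty$ is the distance in the uniform norm.

### 2.3 Wavelet Coordinates

We use periodized tensor products of the cubic spline wavelets of Cohen et al. (1992), with a sufficiently high dual order. Each index $\lambda$ has a scale $s_\lambda\in\{2,1,\frac12,\dots\}$ and a center $x_\lambda\in s_\lambda\mathbb Z^d$. There are $2^d-1$ indices per scale and center. We need the following standard properties (Cohen, 2003, Chapters 2–3).

- **(W1)** $\psi_\lambda$ is the periodization of $\psi((x-x_\lambda)/s_\lambda)$, where $\psi$ is one of finitely many compactly supported, mean-zero, $C^2$ piecewise polynomials.
- **(W2)** Every mean-zero $u\in L^2(\mathbb T)$ equals $u_\theta:=\sum_\lambda\theta_\lambda\psi_\lambda$, where $\theta_\lambda=\int u(x_\lambda+s_\lambda y)\widetilde\psi(y)\,dy$. Each dual function $\widetilde\psi$ is bounded, compactly supported and orthogonal to affine functions.
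- **(W3)** $\|u_\theta\|_{\dot{\mathbb H}^1}^2$ is comparable to $\|\theta\|^2:=\sum_\lambda s_\lambda^{d-2}\theta_\lambda^2$.

Fix a constant $\kappa>0$ with $\kappa\|\theta\|^2\le\Lambda^{-1}\|u_\theta\|_{\dot{\mathbb H}^1}^2$.

## 3. Convex-Nonconcave Minimax Formulation for Convexity Constraints

Define the midpoint defect and its largest value by
$$\operatorname{def}(F;x,v)=F(x)-\frac{F(x+v)+F(x-v)}2,\qquad \mathcal V(u)=\sup_{x,\ v\in[-1,1]^d,\ \pm}\operatorname{def}(F_u^\pm;x,v).$$
By (3) and Lemma 3.3 below, $u^\star$ minimizes $\mathcal E+C\mathcal V$ without constraints when $C$ is large. This minimax problem is convex in $u$, but it is not concave in the segment $(x,v)$.

### 3.1 Existing Approach in Euclidean Space

For finitely many linear constraints, Clarkson et al. (2012) play online gradient descent against sampled multiplicative weights on the constraints. We follow this template. The step sizes are those of Hazan et al. (2007), and the weights are a variant of Exp3 (Auer et al., 2002). Running gradient descent scale by scale is also the idea of Gaillard & Gerchinovitz (2015).

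The obstacle is that a bandit's regret grows with its number of arms, and a grid has $m^2$ segments. Nonadaptive sampling is also known to detect nonconvexity poorly (Belovs et al., 2020). We therefore use positions as arms and search for directions adaptively.

### 3.2 Our Approach: $\dot{\mathbb H}^1$-Descent Bandit-Ascent Algorithm

**Primal variables.** Let $s_*=\sqrt\varepsilon$ in cases (A) and (B), and $s_*=\varepsilon$ in case (C). Only the $O(L)$ scales $s_\lambda\ge s_*$ are used. For a large constant $C_0$, the coefficients are confined to the box
$$\Theta=\Big\{\theta:\ |\theta_\lambda|\le C_0\frac{s_\lambda^2}{\varrho(x_\lambda)+s_\lambda}\Big\}.$$

For $u=u_\theta$, write $\sigma_u=f_u\,dx+f_u'\,dS-\sigma$, where $f'_u$ comes from the jump of $W_p$ across $\Gamma$. Fix a probability density $\pi\gtrsim1/(L(\varrho+\varepsilon))$ that is constant on the dyadic layers of $\varrho+\varepsilon$. With $X\sim\pi$ and $X'$ uniform on $\Gamma$, an unbiased estimate of $\sigma_u$ is
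$$\widehat\sigma_u=\frac{f_u(X)}{\pi(X)}\delta_X+|\Gamma|f_u'(X')\delta_{X'}-\omega\delta_Y .$$

**Dual variables.** Let $\tau_0=C_1\varepsilon$ for a large constant $C_1$, and let $\mathcal T=\{2^k\tau_0\le1:k\ge0\}$ be the set of thresholds. For $\tau\in\mathcal T$ and each power of two $\rho\in[\tau,2]$, let $r$ be the largest power of two not exceeding $c_0\sqrt{\tau\rho}/L$, where $c_0$ is a small constant. Take all cubes $c+[-r,r]^d$ with $c\in\frac r2\mathbb Z^d$ for which $c+[-\frac r4,\frac r4]^d$ meets the layer $\{\rho/2<\varrho+\tau\le\rho\}$. These cubes, over all $\rho$, form the family $\mathcal Q_\tau$.

An *arm* at threshold $\tau$ is a cube of $\mathcal Q_\tau$, taken modulo periods, together with a sign. Let $N_\tau$ be the number of arms. Let $J=\lceil\log_2(4/r_{\min})\rceil\lesssim L$, where $r_{\min}$ is the smallest $r$ used.

**The probe.** For a finite set $X\subset\mathbb R^d$, let $g_X$ be the convex envelope of $F|_X$, equal to $+\infty$ outside the convex hull of $X$. Suppose $F(y_0)>g_X(y_0)+\tau$ for some $y_0\in X$. Then $y_0$ is a convex combination $\sum_{l=1}^{d+1}\mu_ly_l$ of points of $X$ such that $\chi=\delta_{y_0}-\sum_l\mu_l\delta_{y_l}$ satisfies
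$$\|\chi\|_{TV}\le2,\qquad\langle\chi,F\rangle>\tau,\qquad\langle\chi,G\rangle\le0\ \text{ for every convex }G.\tag{4}$$
We call $\chi$ a *certificate*.

Let $\bar H$ be an upper bound for $-\operatorname{def}(F;y,w)$ over $y\in\mathbb R^d$ and $w\in[-2,2]^d$. Put $H_i=2^{I-1-i}\cdot500J\tau$, where $I$ is the least positive integer with $H_0\ge\bar H$. Let $n_0=\lceil C_dJ^d\log(2IJ)\rceil$ for a large constant $C_d$.

> **Algorithm 1: Probe$(F,Q,\tau)$, for a cube $Q$ with center $c$**
>
> 1. Set $M_0=[-2,2]^d$. Let $X$ consist of $c$, the vertices of $Q$, and the vertices of $c+M_0$.
> 2. For $i=1,\dots,I$:
>    - Add to $X$ a sample of $n_0$ independent uniform points of $c+65M_{i-1}$.
>    - Set $M_i=\{w\in M_{i-1}:\ \frac12g_X(c+w)+\frac12g_X(c-w)-F(c)\le H_i\}$.
> 3. If $F(y_0)>g_X(y_0)+\tau$ for some $y_0\in X$, return a certificate.

The condition defining $M_i$ describes the projection of a Macbeath region of the epigraph of $g_X$. Arya et al. (2017) use hierarchies of such regions to search a given convex body. Here $F$ is not convex, and the regions are built from samples.

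> **Algorithm 2: $\dot{\mathbb H}^1$-Descent Bandit-Ascent**
>
> Initialize $\theta^1=0$, and $w_\tau(A)=1$ for every threshold $\tau$ and arm $A$.
>
> For $t=1,\dots,m$:
> 1. Put $u^t=u_{\theta^t}$ and draw $\xi^t=\widehat\sigma_{u^t}$.
> 2. For each $\tau\in\mathcal T$:
>    - Draw an arm $A=(Q,\pm)$ with probability $q(A)=\frac{w_\tau(A)}{2\sum_{A'}w_\tau(A')}+\frac1{2N_\tau}$.
>    - If Probe$(F^\pm_{u^t},Q,\tau)$ returns $\chi$, add $\pm\gamma\chi$ to $\xi^t$ and multiply $w_\tau(A)$ by $1+\frac1{2N_\tau q(A)}$.
> 3. Set $\theta^{t+1}_\lambda=\theta^t_\lambda-\frac{s_\lambda^{2-d}}{\kappa t}\langle\xi^t,\psi_\lambda\rangle$ and clip each coordinate to $\Theta$.
>
> Return $\bar u=\frac1m\sum_{t=1}^mu^t$.

Here $\gamma=C_2L^2$. The constants $C_0,C_1,c_0,C_2$ are chosen in this order in the proofs.

### 3.3 Convergence Analysis

All proofs are in the appendix. The first lemma justifies the box $\Theta$. Its proof adapts an argument of Caffarelli and Lions (see McCann et al., 2025). The weight $\varrho$ allows the Hessian to grow near the boundary; see Chen et al. (2026) for the limits of boundary regularity in such problems.

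**Lemma 3.1 (Regularity of $u^\star$).** For every $x$ and $r>0$, there is an affine function $\ell$ with $|u^\star-\ell|\lesssim r^2/(\varrho(x)+r)$ on the ball of radius $r$ about $x$.

We say that $F$ is *$\tau$-flat* on a set if it is uniformly within $\tau$ of an affine function there.

**Lemma 3.2 (Discretization).** For $C_0$ large and $c_0$ small, the following hold.

1. There is $\theta^\circ\in\Theta$ such that $u^\circ=u_{\theta^\circ}$ satisfies $\|u^\circ-u^\star\|_\infty+\|u^\circ-u^\star\|^2_{\dot{\mathbb H}^1}\lesssim\varepsilon$.
2. For $\theta\in\Theta$, we have $|u_\theta|\lesssim1$, $|\nabla u_\theta|\lesssim L$ and $|D^2u_\theta|\lesssim L/(\varrho+\varepsilon)$. Hence $\|\widehat\sigma_{u_\theta}\|_{TV}\lesssim L^2$, and we can take $\bar H\lesssim1$.
3. For $\theta\in\Theta$, the functions $F^\pm_{u_\theta}$ are $\tau$-flat on every cube of $\mathcal Q_\tau$. Moreover, $N_\tau\lesssim L^{d+1}\tau^{-d/2}$.

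The next lemma combines the theorem of Hyers & Ulam (1952) with a form of Ilmanen's insertion lemma (Bernard, 2010).

**Lemma 3.3 (Distance to $\mathbb K$).** Every continuous mean-zero $u$ on $\mathbb T$ satisfies $\operatorname{dist}_\infty(u,\mathbb K)\le4d\,\mathcal V(u)$.

We now state the main lemma. Apart from the bound $\bar H$, it assumes nothing about $F$ outside the listed cubes.

**Lemma 3.4 (Probes detect violated segments).** Let $x\in\mathbb R^d$, $v\in[-1,1]^d$ and
$$z_j=x+\operatorname{sign}(j)(1-2^{-|j|})v\qquad(j\in\mathbb Z).$$
Let $Q_j=c_j+B_j$ be cubes on which $F$ is $\tau$-flat, where $B_j=[-r_j,r_j]^d$ and $0<r_j\le1$. Suppose that $z_j\in c_j+\frac12B_j$ for all $j$, and that $Q_{\pm j}=Q_{\pm J}$ for $j\ge J\geq1$. If $\operatorname{def}(F;x,v)>100J\tau$, then
$$\sum_{|j|\le J}\mathbb P\big(\mathrm{Probe}(F,Q_j,\tau)\text{ returns a certificate}\big)\ge\frac12 .$$

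Let $p_{t,\tau}(A)$ be the probability, given the past, that probing arm $A$ at iteration $t$ would return a certificate. Let $S_\tau$ be the number of certificates that Algorithm 2 obtains at threshold $\tau$.

**Lemma 3.5 (Bandit ascent).** For each $\tau\in\mathcal T$,
$$\mathbb E\max_A\sum_{t=1}^mp_{t,\tau}(A)\le4\,\mathbb ES_\tau+8N_\tau\log N_\tau .$$

These lemmas give the convergence rate.

**Theorem 3.6 (Convergence rate of HDBA).** Let $d\ge2$. Under Assumption 2.1, the output of Algorithm 2 satisfies
$$\mathbb E\Big[\|\bar u-u^\star\|^2_{\dot{\mathbb H}^1}+|\mathcal E(\bar u)-\mathcal E(u^\star)|+\operatorname{dist}_\infty(\bar u,\mathbb K)\Big]\lesssim m^{-2/d}(\log m)^{d+6}.$$
The algorithm uses $m$ samples of $\sigma$ and $m(\log m)^{O_d(1)}$ operations.

Strong convexity of the objective is needed for this rate only when $d\le3$.

**Theorem 3.7 (General convex objectives).** Let $d\ge2$ and $\beta<\infty$. Let $\mathcal G$ be convex and $\Lambda$-Lipschitz on $C(\mathbb T)$. Suppose that, given $u$, an oracle returns $(Y,\omega)$ with $|\omega|\le\Lambda$ such that $\mathbb E[\omega\delta_Y]$ is a subgradient of $\mathcal G$ at $u$. Run Algorithm 2 with $\widehat\sigma_u=\omega\delta_Y$ and step sizes $s_\lambda^{2-d/2}/\sqrt m$. After $m$ oracle calls and $m(\log m)^{O_d(1)}$ operations,
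$$\mathbb E\Big[\big|\mathcal G(\bar u)-\min_{\mathbb K}\mathcal G\big|+\operatorname{dist}_\infty(\bar u,\mathbb K)\Big]\lesssim m^{-\min\{1/2,\,2/d\}}(\log m)^{d+6}.$$

**Remark 3.8.** The output $\bar u$ need not lie in $\mathbb K$. However, (1) and (2) give
$$\mathcal E(u')-\mathcal E(\bar u)\le\langle\sigma_{u'},u'-\bar u\rangle\lesssim\|u'-\bar u\|_\infty\qquad(u'\in\mathbb K).\tag{5}$$
Together with (3), this shows that an element of $\mathbb K$ uniformly nearest to $\bar u$ also satisfies the error bound of Theorem 3.6.

### 3.4 Computational Complexities

Only $O(L)$ wavelets are nonzero at a given point. We store the nonzero coefficients in a search tree, so $u^t$ and its derivatives are evaluated in $L^{O(1)}$ operations. The measure $\xi^t$ has $O(L)$ atoms, so each iteration changes $O(L^2)$ coefficients. A change made at iteration $t$ enters $\bar u$ with weight $(m-t)/m$. The $O(mL^{d+1})$ arm weights are kept in binary trees of partial sums.

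A probe evaluates $F$ at $O(In_0)=L^{O_d(1)}$ points. The $i$th condition in Algorithm 1 defines the projection to $\mathbb R^d$ of the polytope
$$\{(w,h):\ g_X(c+w)\le F(c)+H_i+h,\quad g_X(c-w)\le F(c)+H_i-h\}\subset\mathbb R^{d+1}.$$
The set $M_i$ is the intersection of $M_0$ with $i$ such projections. In fixed dimension, it can be computed, triangulated and sampled in time polynomial in $In_0$. A certificate is found by enumerating subsets of $X$ of size at most $d+2$. This proves the running times in Theorems 3.6 and 3.7.

The rate in Theorem 3.6 cannot be improved, even with unlimited computation.

**Proposition 3.9 (Optimality).** Let $W=|p|^2/2$. For every algorithm that uses $m$ samples of $\sigma$, or $m$ adaptive evaluations of its density, there is an instance satisfying Assumption 2.1 with expected squared $\dot{\mathbb H}^1$ error $\gtrsim m^{-2/d}$.

## 4. Applications

**Projection onto smooth and strongly convex potentials.** Let $\widehat\varphi\in H^1(\Omega)$, and let $\widehat u$ be the reflected extension of $\widehat\varphi-|x|^2/2$. With $W=|p|^2/2$ and $\sigma=-\Delta\widehat u$, the energy $\mathcal E(u)$ equals $\frac12\|u-\widehat u\|_{\dot{\mathbb H}^1}^2$ up to a constant. If $\widehat\varphi$ is piecewise linear on $O(m)$ simplices, then $\sigma$ is a constant density plus constant densities on $O(m)$ facets. It can be sampled after linear preprocessing. Theorem 3.6, with $m\,\mathrm{polylog}(m)$ iterations, gives the following.

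**Corollary 4.1.** Let $\beta<\infty$. Let $\widehat\varphi$ be continuous and piecewise linear on the standard triangulation of an $m$-point grid in $\Omega$, with $\|\Delta\widehat u\|_{TV}\le\Lambda$. Its $\dot{\mathbb H}^1$ projection onto $\mathbb F^\Omega_{\alpha,\beta}$ can be computed with root mean square $\dot{\mathbb H}^1$ error $m^{-1/d}$ in $m(\log m)^{O_d(1)}$ operations.

The bound on the Laplacian is natural for WDHA. With $n$ marginals and step size $\eta$, that algorithm projects
$$\widehat\varphi=\varphi+\tfrac\eta n(-\Delta)^{-1}\big((\nabla\varphi^*)_\#\mu_i-\nu\big).$$
For $\varphi\in\mathbb F^\Omega_{\alpha,\beta}$, this function satisfies $\|\Delta\widehat u\|_{TV}\le2^{d+1}(d+\eta/n)$, whatever the probability measures $\mu_i$ and $\nu$ are.

**The monopolist's problem.** Consumers have types $x_0+x$, where $x_0$ is fixed and $x$ has a positive $C^2$ density $f$ on $\Omega=[0,1]^2$. Products lie in $[0,R]^2$. The production cost $\mathsf c\in C^2(\mathbb R^2)$ has Hessian between two positive multiples of the identity. The monopolist maximizes
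$$\Pi(U)=\int_\Omega\big[\langle x_0+x,\nabla U\rangle-U-\mathsf c(\nabla U)\big]f\,dx$$
over convex $U\ge0$ with $\nabla U\in[0,R]^2$. A piecewise affine $U$ represents a finite menu of products and prices.

**Corollary 4.2.** Fix $x_0,f,R$ and $\mathsf c$. For every $\epsilon\in(0,\frac12)$, an admissible piecewise affine $U$ with $\mathbb E\,\Pi(U)\ge\max\Pi-\epsilon$ can be computed in $\epsilon^{-1}\mathrm{polylog}(1/\epsilon)$ operations.

## 5. Conclusion

For the problems considered here, imposing convexity or two-sided Hessian bounds changes the cost of reaching grid accuracy by only logarithmic factors. The reason is that the dual player needs to learn only where violations occur, since their directions can be recovered when needed. General convex domains, case (C) in higher dimensions, and a probe with small constants remain open.

# Appendix

## A. Technical Details

### A.1 Proof of Lemma 3.1

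In case (A), every element of $\mathbb K$ has a uniformly Lipschitz gradient, which proves the claim. Consider cases (B) and (C). Since $u^\star$ is bounded and Lipschitz, it suffices to prove the bound $r^2/\varrho(x)$ when $r\le1$ and $\varrho(x)>0$.

Subtract from $F^+_{u^\star}$ a supporting affine function at $x$. This gives a convex function
$$F(y)=\tfrac a2|y-x|^2+u^\star(y)-u^\star(x)-\langle p_0,y-x\rangle\ge0,\qquad|p_0|\lesssim1.$$
Let $H=\max_{|y-x|\le r}F(y)$, so that $H\lesssim r$. We must show $H\lesssim r^2/\varrho(x)$, and we may assume $H>0$.

The maximum is attained at $x+re$ for a unit vector $e$. By maximality, any subgradient there is a nonnegative multiple of $e$. Since $F(x)=0$, the multiple is at least $H/r$. Define
$$\ell(y)=\frac H2\Big(1+\frac{\langle y-x,e\rangle}r\Big),\qquad w=(\ell-F)_+,\qquad O=\{w>0\}.$$
We have $F\ge\ell$ when $\langle y-x,e\rangle\ge r$, and $F\ge0\ge\ell$ when $\langle y-x,e\rangle\le-r$. So the convex set $O$ lies in a slab of width $2r$. On $O$ we have $w\le H$ and $F\le H$, and hence $\operatorname{diam}O\lesssim1$.

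The function $w$ is concave on $O$ and $w(x)=H/2$. Thus $w\ge H/4$ on $(x+O)/2$. The Poincaré inequality across the slab gives
$$\int|\nabla w|^2\gtrsim H^2|O|/r^2.\tag{6}$$

For each $k\in(2\mathbb Z)^d$, the function $F+w(\cdot-k)$ is convex, because it differs from $\max\{F,\ell\}(\cdot-k)$ by an affine function. Locally, only boundedly many translates of $w$ are nonzero. By averaging, $u^\star+h\sum_kw(\cdot-k)$ lies in $\mathbb K$, up to a constant, for small $h>0$.

On $O$ we have $\nabla u^\star=q-\nabla w$, where $q(y)=p_0+\nabla\ell-a(y-x)$ is bounded. Optimality of $u^\star$ and uniform convexity of $W$ give, with integrals over $\mathbb R^d$,
$$0\le\int\langle W_p(y,q-\nabla w),\nabla w\rangle-\int w\,d\sigma\le\int\langle W_p(y,q),\nabla w\rangle-\frac1\Lambda\int|\nabla w|^2-\int w\,d\sigma .$$
Integrate the first term on the right by parts in each unit cube, and use the lower bound on $\sigma$. We obtain
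$$\int|\nabla w|^2\lesssim\int w\,dy+\int_\Gamma w\,dS,$$
where the last term is absent in case (B).

In case (C), $O$ meets boundedly many lines of $\Gamma$. For each such line, $O$ contains the triangle whose base is the intersection and whose apex is $x$. The intersection therefore has length at most $2|O|/\varrho(x)$. In both cases, $\int|\nabla w|^2\lesssim H|O|/\varrho(x)$. Comparing with (6) proves the lemma. ∎

### A.2 Proof of Lemma 3.2

(1) By (W2) and Lemma 3.1, the coefficients of $u^\star$ are at most $C_0s_\lambda^2/(\varrho(x_\lambda)+s_\lambda)$ in absolute value. Let $\theta^\circ$ be their truncation to the scales $s_\lambda\ge s_*$.

In cases (A) and (B), an omitted scale $s$ contributes $O(s^2)$ to both error terms, by (W1) and (W3). In case (C), it contributes $O(s)$ to the uniform error and $O\big(s^2\int(\varrho+s)^{-2}dx\big)=O(s)$ to the squared $\dot{\mathbb H}^1$ error. Summing over $s<s_*$ gives the claim.

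(2) On the support of $\psi_\lambda$, the quantities $\varrho+s_\lambda$ and $\varrho(x_\lambda)+s_\lambda$ are comparable. So scale $s$ contributes $O(s^{2-k}/(\varrho+s))$ to the $k$th derivatives of $u_\theta$, for $k=0,1,2$. Summing over scales gives the three bounds. They imply $|f_u|\lesssim L/(\varrho+\varepsilon)$ and $|f_u'|\lesssim L$, and hence the bound on $\widehat\sigma_u$.

(3) Consider a cube with parameters $\rho$ and $r$, and note that $r\le c_0\rho$. The quadratic part of $F^\pm_{u_\theta}$ differs from an affine function by $O(r^2)=O(c_0^2\tau)$ on the cube. If $\rho\le8\tau$, the oscillation of $u_\theta$ is $O(Lr)=O(c_0\tau)$. If $\rho>8\tau$, then $\varrho\ge\rho/4$ on the cube, so $u_\theta$ differs from an affine function by $O(Lr^2/\rho)=O(c_0^2\tau)$. This proves flatness for small $c_0$.

In cases (A) and (B), only $\rho=2$ occurs, and there are $O(L^d\tau^{-d/2})$ cubes. In case (C), each of the $O(L)$ layers needs $O(\rho/r^2)=O(L^2/\tau)$ cubes. ∎

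### A.3 Proof of Lemma 3.3

Write $V=\mathcal V(u)$. Replacing $v$ by its representative in $[-1,1]^d$ modulo periods does not decrease $\operatorname{def}(F^\pm_u;x,v)$. So the defect of $F=F_u^\pm$ is at most $V$ for all $v\in\mathbb R^d$.

On any segment, let $E\ge0$ be the maximum of $F$ minus its chord. Apply the defect bound at a maximizer, with the nearer endpoint as one of the two outer points. This gives $E\le E/2+V$, so $E\le2V$. Iterating $d$ times and using Carathéodory's theorem, we get $F-2dV\le F^{**}\le F$, where $F^{**}$ is the convex envelope.

Convex envelopes commute with translations and with adding affine functions. Hence there are periodic $u_1,u_2$ with $F^+_{u_1}=(F_u^+)^{**}$ and $F^-_{u_2}=(F^-_u)^{**}$. They satisfy
$$u-2dV\le u_1\le u\le u_2\le u+2dV .$$
If $\beta=\infty$, put $u_3=u_1$. Otherwise, let $G=F^+_{u_2}$ and define the periodic function $u_3$ by $F^+_{u_3}=G^{**}$. Then $u_1\le u_3\le u_2$.

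Convexity of $F^-_{u_2}$ says that $G(y+v)+G(y-v)\le2G(y)+(a+b)|v|^2$. For a convex combination $x=\sum_l\mu_ly_l$, it follows that
$$G^{**}(x+v)+G^{**}(x-v)\le2\sum_l\mu_lG(y_l)+(a+b)|v|^2 .$$
Taking the infimum over such combinations shows that $F^-_{u_3}$ is convex. Thus $u_3$ minus its mean lies in $\mathbb K$ and is within $4dV$ of $u$. ∎

### A.4 Proof of Lemma 3.4

Write $V=\operatorname{def}(F;x,v)>100J\tau$ and $\zeta=1/(1000J)$. We run all the probes on one probability space and show that, with probability at least $1/2$, one of them returns a certificate.

**Step 1: splitting the defect.** We have $z_j=\vartheta_jz_{j-1}+(1-\vartheta_j)z_{j+1}$, where $\vartheta_j$ equals $\frac13$, $\frac12$ or $\frac23$ according as $j>0$, $j=0$ or $j<0$. Put
$$D_j=\vartheta_jF(z_{j-1})+(1-\vartheta_j)F(z_{j+1})-F(z_j).$$
Telescoping gives
$$4D_0+3\sum_{1\le|j|\le J}D_j=\big[2F(z_{J+1})-F(z_J)\big]+\big[2F(z_{-J-1})-F(z_{-J})\big]-2F(x).$$
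The points $z_J$, $z_{J+1}$ and $x+v=2z_{J+1}-z_J$ lie in $Q_J$. By flatness, the first bracket is within $4\tau$ of $F(x+v)$. Likewise, the second is within $4\tau$ of $F(x-v)$. Therefore
$$4D_0+3\sum_{1\le|j|\le J}D_j\le8\tau-2V<0.\tag{7}$$
Flatness also gives $|D_j|\le2\tau$ for $|j|>J$. Let $v_j$ be the shorter of the vectors $z_{j\pm1}-z_j$, choosing either one for $j=0$. Both vectors belong to $\{v_j,-v_j,-2v_j\}$.

**Step 2: coupling.** For each round, draw an independent infinite sequence of uniform points in a box containing all the sets $c_j+65M_0$. Each probe takes the first $n_0$ terms that fall in its sampling region. This is the usual min-wise coupling (Broder, 1997). Each probe has the correct law, and probes on the same cube coincide.

Let $g_{j,i}$ and $M_{j,i}$ be the envelope and the set of the probe on $Q_j$ after round $i$. The vertices of $Q_j$ are queried, so flatness gives
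$$g_{j,i}\le F+2\tau\ \text{ on }Q_j,\qquad B_j\subset M_{j,i}.\tag{8}$$
In particular, $M_{j,i}$ is a symmetric convex body. We will propagate the statement
$$(\mathrm P_i):\qquad M_{j,i}\subset24M_{k,i}\quad\text{and}\quad\tfrac12v_j\in M_{j,i}\qquad\text{for all }j\text{ and }k=j\pm1 .$$
It holds for $i=0$.

Suppose $(\mathrm P_{i-1})$ holds, and abbreviate $M_j=M_{j,i-1}$. For $k=j\pm1$,
$$c_j-c_k=(c_j-z_j)+(z_j-z_k)+(z_k-c_k)\in\big(12+4+\tfrac12\big)M_k .$$
Hence $c_j+2M_j$ lies in the sampling regions of both probes $j$ and $k$.

By the usual volume argument, $c_j+M_j$ is covered by at most $(17/\zeta)^d$ translates of $\frac\zeta8M_j$ centered in $c_j+M_j$. Call them *cells*. Each cell occupies a fraction at least $(\zeta/(8\cdot24\cdot65))^d$ of both sampling regions. If both probes sample a point of a cell in round $i$, then both sample the first term of the sequence that falls in it.

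Call round $i$ *bad* if $(\mathrm P_{i-1})$ holds but, for some neighbors $j,k$, some cell contains no common sample. There are at most $4J+2$ distinct ordered pairs of neighboring probes. For $C_d$ large, a union bound shows that with probability at least $1/2$ no round is bad.

From now on, assume that no round is bad and that no probe returns a certificate. We derive a contradiction. Since envelopes decrease as points are added, $F\le g_{j,i}+\tau$ at every point queried by probe $j$ up to round $i$.

**Step 3: comparing neighboring envelopes.** Let $1\le i\le I$ and assume $(\mathrm P_{i-1})$. Write
$$g_j=g_{j,i},\qquad H=H_{i-1}\ge500J\tau,\qquad E=16\zeta H+11\tau .$$
Then $JE\le H/25$.

Let $\ell_j$ be a supporting affine function of $g_j$ at $c_j$. For $w\in M_j$, the definition of $M_j$ (or of $\bar H$, if $i=1$) gives
$$g_j(c_j+w)+g_j(c_j-w)\le2F(c_j)+2H\le2g_j(c_j)+4H .$$
Thus $0\le g_j-\ell_j\le4H$ on $c_j+M_j$.

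Let $k=j\pm1$ and $y\in c_j+\frac34M_j$. We claim that $y$ is a convex combination of common samples in $y+\zeta M_j$. Consider a nonzero linear functional $\phi$, normalized so that its maximum on $M_j$ is $\phi(w)=1$. A cell containing $y+\frac\zeta2w$ contains a common sample $y'\in y+\frac\zeta2w+\frac\zeta4M_j$. This point lies in $y+\zeta M_j$ and satisfies $\phi(y'-y)>0$. So no hyperplane separates $y$ from these samples, which proves the claim.

Each $y'\in y+\zeta M_j$ equals $(1-4\zeta)y+4\zeta y''$ for some $y''\in c_j+M_j$. By convexity,
$$(g_j-\ell_j)(y')\le(g_j-\ell_j)(y)+16\zeta H .$$
At a common sample, $g_k(y')\le F(y')\le g_j(y')+\tau$. Averaging over the convex combination gives
$$g_k\le g_j+\tau+16\zeta H\qquad\text{on }c_j+\tfrac34M_j.\tag{9}$$
With (8), this yields
$$g_k(z_{k\pm1})\le F(z_{k\pm1})+E-8\tau.\tag{10}$$

**Step 4: $F$ is nearly affine along the chain.** By convexity, (8) and flatness,
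$$g_k(z_k)\ge2g_k(c_k)-g_k(2c_k-z_k)\ge2F(c_k)-F(2c_k-z_k)-4\tau\ge F(z_k)-8\tau .$$
Combining this with (10) and the convexity of $g_k$ gives $D_k\ge-E$ for every $k$. Since the sum in (7) is negative, no single term can be large. Therefore
$$-E\le D_k\le4JE\qquad(k\in\mathbb Z).\tag{11}$$

**Step 5: proof of $(\mathrm P_i)$.** Define
$$\Phi_k(y,w)=\tfrac12g_k(y+w)+\tfrac12g_k(y-w)-F(y).$$
This function is even and convex in $w$, and $M_{k,i}=\{w\in M_k:\Phi_k(c_k,w)\le H/2\}$. If $y'=\vartheta y+(1-\vartheta)y''$ with $0<\vartheta<1$, convexity gives
$$\Phi_k(y',\vartheta w)\le\vartheta\,\Phi_k(y,w)+(1-\vartheta)(g_k-F)(y'')+\big[\vartheta F(y)+(1-\vartheta)F(y'')-F(y')\big].\tag{12}$$
When $y,y''\in Q_k$, the last two terms sum to at most $4\tau\le E$.

Take $w\in M_{j,i}$ and $k=j\pm1$. We pass from $c_j$ to $c_k$ in four moves.

- Apply (12) inside $Q_j$ with $y=c_j$, $y'=z_j$ and $\vartheta=\frac14$. This gives $\Phi_j(z_j,w/4)\le H/8+E$.
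- The points $z_j\pm w/4$ lie in $c_j+\frac34M_j$. By (9), $\Phi_k(z_j,w/4)\le H/8+2E$.
- Apply (12) with $y=z_j$, $y'=z_k$ and $y''=z_{2k-j}$, for which $\vartheta\ge\frac13$. By (10) and (11), $\Phi_k(z_k,w/12)\le H/8+3E+4JE$.
- Apply (12) inside $Q_k$ with $y=z_k$, $y'=c_k$ and $\vartheta=\frac12$. This gives $\Phi_k(c_k,w/24)\le H/8+8JE\le H/2$.

Since $w/24\in M_k$ by $(\mathrm P_{i-1})$, we conclude that $w/24\in M_{k,i}$.

Next, the points $z_k\pm v_k$ lie on the segment $[z_{k-1},z_{k+1}]$. Bounding $g_k$ by its chord and using (10), we get $\Phi_k(z_k,v_k)\le D_k+E$. The last move above then gives $\Phi_k(c_k,v_k/2)\le6JE\le H/2$. Since $v_k/2\in M_k$, it follows that $v_k/2\in M_{k,i}$. This proves $(\mathrm P_i)$.

**Step 6: conclusion.** By induction, (11) holds in round $I$, where $H=500J\tau$ and $E=19\tau$. Then (7) gives
$$2V\le8\tau+19(6J+4)\tau\le198J\tau,$$
which contradicts $V>100J\tau$. So whenever no round is bad, some probe returns a certificate. The union bound proves the lemma. ∎

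### A.5 Proof of Lemma 3.5

Drop the subscript $\tau$, and let $w^t$ be the weights at the start of iteration $t$. Since $q(A)\ge w^t(A)/(2\sum w^t)$, each certificate multiplies the total weight by at most $1+1/N$. Hence
$$\log w^{m+1}(A)\le\log N+S/N\qquad\text{for every }A.$$
Put $y=1/(2Nq(A))\le1$. Given the past,
$$\mathbb E\,\frac{w^t(A)}{w^{t+1}(A)}=1-q(A)p_t(A)\frac y{1+y}\le\exp\Big(-\frac{p_t(A)}{4N}\Big).$$
Thus $Z_A=\exp\big(\sum_tp_t(A)/(4N)\big)/w^{m+1}(A)$ has expectation at most $1$. Moreover,
$$\frac1{4N}\max_A\sum_tp_t(A)\le\log\sum_AZ_A+\log N+\frac SN .$$
Take expectations and apply Jensen's inequality. ∎

### A.6 Proof of Theorem 3.6

Let $G=\frac1m\sum_{\tau\in\mathcal T}\tau\,\mathbb ES_\tau$. We show that $G$ controls the constraint violation, and that the descent step controls $G$.

**The dual estimate.** Fix $x$, $v\in[-1,1]^d$ and $\tau$. Every point lies in $c+[-\frac r4,\frac r4]^d$ for some cube of $\mathcal Q_\tau$. For $|j|<J$, let $Q_j^\tau$ be such a cube for $z_j$. For $\pm j\ge J$, use one such cube for $x\pm v$. By the choice of $J$ and Lemma 3.2(3), these cubes satisfy the hypotheses of Lemma 3.4 for every $F^\pm_{u^t}$. They do not depend on $t$.

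Defects are at most $2\|u^t\|_\infty\lesssim1$. Considering the largest $\tau\in\mathcal T$, if any, for which the defect exceeds $100J\tau$, we obtain from Lemma 3.4
$$\operatorname{def}(F^\pm_{u^t};x,v)\lesssim J\tau_0+J\sum_{\tau\in\mathcal T}\tau\sum_{|j|\le J}p_{t,\tau}(Q^\tau_j,\pm).$$
The defect is affine in $u$. Averaging over $t$ and then taking the supremum gives
$$\mathcal V(\bar u)\lesssim L\varepsilon+\frac{L^2}m\sum_{\tau\in\mathcal T}\tau\max_A\sum_{t=1}^mp_{t,\tau}(A).$$
Since $d\ge2$, Lemma 3.2(3) gives $\tau N_\tau\lesssim L^{d+1}\varepsilon^{1-d/2}=L^{d+1}m\varepsilon$. Lemmas 3.3 and 3.5 now yield
$$\mathbb E\operatorname{dist}_\infty(\bar u,\mathbb K)\le C_3\big(L^2G+L^{d+5}\varepsilon\big),\tag{13}$$
where $C_3$ does not depend on $C_2$. Choose $C_2=2C_3(C_\star+1)$.

**The primal estimate.** We have $\|\xi^t\|_{TV}\lesssim L^3$. By (W1), at each scale $s$,
$$\sum_{s_\lambda=s}\langle\xi^t,\psi_\lambda\rangle^2\lesssim\|\xi^t\|_{TV}^2\lesssim L^6.\tag{14}$$
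In all three cases, $\sum_{s\ge s_*}s^{2-d}\lesssim L\varepsilon^{1-d/2}=Lm\varepsilon$. Clipping to $\Theta$ does not increase the distance to $\theta^\circ$. Expanding the square therefore gives
$$\langle\xi^t,u^t-u^\circ\rangle\le\frac{\kappa t}2\Big(\|\theta^t-\theta^\circ\|^2-\|\theta^{t+1}-\theta^\circ\|^2\Big)+\frac{CL^7m\varepsilon}t .$$
Summing over $t$ and using the definition of $\kappa$,
$$\sum_{t=1}^m\langle\xi^t,u^t-u^\circ\rangle\le\frac1{2\Lambda}\sum_{t=1}^m\|u^t-u^\circ\|_{\dot{\mathbb H}^1}^2+CL^8m\varepsilon.\tag{15}$$

We next bound the left side from below. Given the past, the term $\widehat\sigma_{u^t}$ contributes in expectation
$$\langle\sigma_{u^t},u^t-u^\circ\rangle\ge\mathcal E(u^t)-\mathcal E(u^\circ)+\tfrac1{2\Lambda}\|u^t-u^\circ\|_{\dot{\mathbb H}^1}^2,$$
by (2). Since $F^\pm_{u^\star}$ is convex, (4) shows that a certificate at threshold $\tau$ satisfies $\langle\pm\chi,u^t-u^\star\rangle>\tau$. The constant $C_1$ is chosen so that $4\|u^\circ-u^\star\|_\infty\le\tau_0$. Then $\langle\pm\chi,u^t-u^\circ\rangle\ge\tau/2$.

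Finally, $\mathcal E(u^\circ)-\mathcal E(u^\star)\lesssim\varepsilon$ by (1), (2) and Lemma 3.2(1). Take expectations in (15), cancel the quadratic terms, and use the convexity of $\mathcal E$. This gives
$$\mathbb E\big[\mathcal E(\bar u)-\mathcal E(u^\star)\big]+\frac\gamma2G\lesssim L^8\varepsilon.\tag{16}$$

**Combining the estimates.** By (13), (16) and the choice of $C_2$,
$$\mathbb E\big[\mathcal E(\bar u)-\mathcal E(u^\star)+C_\star\operatorname{dist}_\infty(\bar u,\mathbb K)\big]+\mathbb E\operatorname{dist}_\infty(\bar u,\mathbb K)\lesssim L^{d+6}\varepsilon .$$
By (3), the quantity in the first bracket is at least $\frac1{2\Lambda}\|\bar u-u^\star\|^2_{\dot{\mathbb H}^1}\ge0$. All three error bounds follow. The running time was proved in Section 3.4. ∎

### A.7 Proof of Theorem 3.7

Let $u^\star$ be any minimizer of $\mathcal G$ on $\mathbb K$. In case (A), Lemmas 3.1 and 3.2 use only that $u^\star\in\mathbb K$. The proof of (13) uses only that $\theta^t\in\Theta$. So these results remain valid.

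With constant steps $\eta_s=s^{2-d/2}/\sqrt m$, the same expansion of the square and (14) give
$$\sum_{t=1}^m\langle\xi^t,u^t-u^\circ\rangle\lesssim\sum_{s\ge\sqrt\varepsilon}\Big(\frac{s^{4-d}}{\eta_s}+\eta_smL^6\Big)\lesssim L^7m\max\{m^{-1/2},\varepsilon\}.$$
As in (16), it follows that
$$\mathbb E[\mathcal G(\bar u)-\mathcal G(u^\star)]+\frac\gamma2G\lesssim L^7\max\{m^{-1/2},\varepsilon\}.$$
In place of (3), we have $\mathcal G(\bar u)-\mathcal G(u^\star)\ge-\Lambda\operatorname{dist}_\infty(\bar u,\mathbb K)$. Conclude as before, with $C_\star=\Lambda$. ∎

### A.8 Proof of Proposition 3.9

Let $k=\lceil(2m)^{1/d}\rceil$, and let $\phi\ne0$ be a smooth mean-zero function with compact support in $(0,1)^d$. For independent uniform signs $\epsilon_z$, define on $\Omega$
$$u(x)=ck^{-2}\sum_{z\in\{0,\dots,k-1\}^d}\epsilon_z\,\phi(kx-z),$$
and extend $u$ by reflection. For a small constant $c$, we have $u\in\mathbb K$, and the density $\sigma=-\Delta u$ is bounded by $2^{-d}\Lambda$. Thus $u^\star=u$. A valid sampler returns a uniform point $Y$ and $\omega=2^d\sigma(Y)$.

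Each sample or evaluation reveals at most one sign. At least $k^d/2$ signs therefore remain uniform given the observations. Each of them contributes $\gtrsim k^{-d-2}$ to the expected squared error. The average error over the signs is $\gtrsim k^{-2}\gtrsim m^{-2/d}$, so some instance attains this bound. ∎

### A.9 Proof of Corollary 4.2

An admissible $U$ is nondecreasing in each coordinate. So $U\ge0$ is equivalent to $U(0)\ge0$, and an optimal $U$ has $U(0)=0$. By Section 2.1, we may write $U=R(\varphi-\varphi(0))$ with $\varphi=|x|^2/2+u\in\mathbb F^\Omega_{0,\infty}$. Up to a constant, $-\Pi(U)$ is the energy on $\Omega$ with
$$W(x,p)=f(x)\big[\mathsf c(R(x+p))-R\langle x_0+x,x+p\rangle\big],\qquad\sigma=R\,\delta_0-Rf\,dx .$$
Its reflected extension falls under case (C). Run Algorithm 2 and average $\bar u$ over the four reflections. By convexity, this increases neither $\mathcal E(\bar u)$ nor $\operatorname{dist}_\infty(\bar u,\mathbb K)$. It also preserves flatness on the symmetric family $\mathcal Q_{\tau_0}$.

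Let $X\subset\mathbb R^2$ be the set of vertices of the cubes in $\mathcal Q_{\tau_0}$. Write the convex envelope of $F^+_{\bar u}|_X$ as $F^+_{u'}$. The function $u'$ is periodic and symmetric, and it lies in $\mathbb K$ up to a constant. Flatness gives $u'\le\bar u+2\tau_0$. Comparison with a nearest element of $\mathbb K$ gives $u'\ge\bar u-2\operatorname{dist}_\infty(\bar u,\mathbb K)$. By (5) and Theorem 3.6,
$$\mathbb E\big[\mathcal E(u')-\mathcal E(u^\star)\big]\lesssim L^8/m .$$

It remains to compute $F^+_{u'}$ on $\Omega$, where its slopes lie in $\Omega$. A supporting plane of slope $p$ touches the data only at minimizers of $\frac12|y-p|^2+\bar u(y)$ over $y\in X$. By periodicity, these lie in $p+[-1,1]^2$. So it suffices to compute the lower convex hull of the $O(mL^3)$ data points over $[-1,2]^2$. This is a three-dimensional convex hull and takes $O(mL^4)$ operations. Taking $m$ of order $\epsilon^{-1}\log^8(1/\epsilon)$ proves the corollary. ∎
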